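\documentclass[11pt]{amsart}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{fact}[theo]{Fact}
\numberwithin{equation}{section}

\begin{document}

\title[Limits of maximal monotone operators by separation]{Limits of maximal monotone operators through a single separation argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H05, 49J52, 47N10}
\keywords{Maximal monotone operator, representative function, sandwich theorem,
epi-convergence, Mosco-convergence}

\begin{abstract}
Garc\'{\i}a and Lassonde proved that, in a reflexive Banach space, an epi-limit of
representative functions of maximal monotone operators represents the lower limit
of the operators, and that a proper Mosco-limit represents a maximal monotone operator.
We derive both assertions from one affine minorant of each representative function.
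The proof uses only the separation of convex sets and weak sequential compactness.
It involves no renorming, duality mapping, Fitzpatrick function or conjugate function.
\end{abstract}

\maketitle

\section{Introduction}
Throughout, $X$ is a real reflexive Banach space with dual $X^*$, and
$Z:=X\times X^*$ carries the norm $\|(x,x^*)\|:=(\|x\|^2+\|x^*\|^2)^{1/2}$.
For $z=(x,x^*)$ and $w=(y,y^*)$, put
$$
q(z):=\langle x,x^*\rangle,\qquad [z,w]:=\langle x,y^*\rangle+\langle y,x^*\rangle .
$$
The function $q$ is continuous, and
$$
q(z\pm w)=q(z)\pm[z,w]+q(w),\qquad q(z)\ge-\tfrac12\|z\|^2 .
$$
By reflexivity, $t\mapsto[\,\cdot\,,t]$ is a linear isometry of $Z$ onto $Z^*$.

Operators are identified with their graphs in $Z$. A point $z$ is
\emph{monotonically related} to $T\subset Z$ if $q(w-z)\ge0$ for all $w\in T$.
We say that $T$ is
\smallbreak
$\bullet$ \emph{monotone} if each of its points is monotonically related to it,
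\smallbreak
$\bullet$ \emph{maximal monotone} if, in addition, it contains every point
monotonically related to it (in particular, it is then nonempty).
\smallbreak
\noindent
The class $\F(Z)$ of \emph{representative functions} consists of the lower
semicontinuous convex functions $f:Z\to\R\cup\{+\infty\}$ with $f\ge q$.
A function $f$ is \emph{proper} if it is not identically $+\infty$.
For any $f\ge q$, we write
$$
L(f):=\{z\in Z: f(z)=q(z)\}.
$$

Given operators $T_n\subset Z$, the set $\liminf T_n$ consists of the strong limits of
sequences $(z_n)$ with $z_n\in T_n$ for all $n$.
Functions $f_n$ \emph{epi-converge} to $f$ if, for every $z\in Z$,
\smallbreak
(i) $f_n(z_n)\to f(z)$ for some sequence $z_n\to z$;
\smallbreak
(ii) $f(z)\le\liminf_n f_n(z_n)$ for every sequence $z_n\to z$.
\smallbreak
\noindent
They \emph{Mosco-converge} to $f$ if, moreover, (ii) holds for every sequence
converging weakly to $z$. In both cases (ii) also holds along subsequences,
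as one sees by taking the missing terms equal to $z$.

We shall use the sandwich form of the Hahn--Banach theorem:

\begin{fact}\label{sandwich}
Let $g:Z\to\R\cup\{+\infty\}$ be proper and convex, and let $h:Z\to\R$ be
continuous and concave, with $h\le g$. Then $h\le a\le g$ for some continuous
affine function $a$.
\end{fact}

\noindent
Indeed, a closed hyperplane separates the epigraph of $g$ from the open convex set
$\{(w,r):r<h(w)\}$. Since the latter set projects onto $Z$, the hyperplane is not
vertical, so it is the graph of a suitable $a$.

\smallbreak
Garc\'{\i}a and Lassonde \cite[Theorem 2.2]{GL19} showed that if the operators
$L(f_n)$ are maximal monotone, then
\smallbreak
(1) epi-convergence of $(f_n)$ to $f$ gives $L(f)=\liminf L(f_n)$,
\smallbreak
(2) Mosco-convergence to a proper $f$ makes this operator maximal monotone.
\smallbreak
\noindent
Their proof of (1) rests on Asplund's renorming theorem \cite{Asp67},
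Rockafellar's surjectivity theorem \cite{Roc70}, the minimality of the Fitzpatrick
function \cite{Fit88}, and two results on resolvents from \cite{GL12}.
Their proof of (2) adds Mosco's theorem on the continuity of conjugation \cite{Mos71}
and both directions of the maximality criterion of Burachik and Svaiter \cite{BS03}.
The convergence of operators had been studied through representative functions by
Penot and Z\u{a}linescu \cite{PZ06}. For self-dual functions, Ghoussoub, Moameni and
Z\'arate S\'aiz \cite[Section 2]{GMZ10} obtained (1) quickly from an estimate of
Br{\o}ndsted--Rockafellar type. They deduce that estimate from the surjectivity
theorem, and they use Mosco's theorem to show that a Mosco-limit is again self-dual.

The purpose of this note is to prove (1) and (2) without calling on any of these
results. We place an affine function between $f_n$ and $-\frac12\|\cdot\|^2$.
Its slope $t_n$ turns out to lie in $L(f_n)$, and every value of $f_n$ bounds
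$\|t_n\|$. Assertion (1) follows from this bound, and assertion (2) from a weak
cluster point of the same sequence.

The separation step is not new. It comes from the convex-analytic proofs of the
surjectivity theorem by Simons and Z\u{a}linescu \cite{SZ04,SZ05} and, in sandwich
form, by Borwein \cite{Bor06}; formulas for the least norm of a solution are also
given in \cite{SZ05}. The use of $q$ and $[\cdot,\cdot]$, and the translation below,
follow Simons \cite{Sim10}. Testing maximality at a weak cluster point of resolvents
is an idea used in \cite[Theorem 3.5]{GL12} for Mosco-convergent graphs.
The simplification offered here is to read from the affine minorant all that is
needed to pass to the limit. This dispenses with a separate study of the resolvents
in (1), and with the whole duality argument in (2).

\section{Limits of representative functions}

We begin with a single operator.

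\begin{prop}\label{slope}
Let $g\in\F(Z)$ with $L(g)$ maximal monotone. Then there is $t\in L(g)$ such that
$$
g(t)=-\tfrac12\|t\|^2
\qquad\text{and}\qquad
\tfrac14\|t\|^2\le g(w)+\|w\|^2\quad\text{for all } w\in Z.
$$
\end{prop}

\begin{proof}
The function $g$ is proper and $g\ge q\ge-\frac12\|\cdot\|^2$. So
Fact \ref{sandwich} provides $t\in Z$ and $c\in\R$ with
$g\ge[\,\cdot\,,t]+c\ge-\frac12\|\cdot\|^2$. The second inequality gives
$c\ge\sup_w\bigl(-[w,t]-\frac12\|w\|^2\bigr)=\frac12\|t\|^2$, whence
\begin{equation}\label{minorant}
g(w)\ge[w,t]+\tfrac12\|t\|^2\quad\text{for all } w\in Z.
\end{equation}
As $[w,t]\ge-\|w\|\|t\|\ge-\|w\|^2-\frac14\|t\|^2$, the bound on $\|t\|$ follows.
For $w\in L(g)$, \eqref{minorant} yields
$$
q(w-t)=g(w)-[w,t]+q(t)\ge\tfrac12\|t\|^2+q(t)\ge0 .
$$
By maximality, $t\in L(g)$. We may therefore take $w=t$ in the last display,
which gives $g(t)=q(t)=-\frac12\|t\|^2$.
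\end{proof}

\begin{theo}[Garc\'{\i}a--Lassonde \cite{GL19}]\label{main}
Let $X$ be a reflexive Banach space, and let $f_n\in\F(Z)$ be such that each
$T_n:=L(f_n)$ is maximal monotone. Put $T:=\liminf T_n$.
\smallbreak
{\rm (1)} If $f$ is the epi-limit of $(f_n)$, then $T=L(f)$.
\smallbreak
{\rm (2)} If $f$ is the Mosco-limit of $(f_n)$ and is proper, then $T=L(f)$ and
$T$ is maximal monotone.
\end{theo}

\begin{proof}
In both cases $(f_n)$ epi-converges to $f$. Since $q$ is continuous, $T$ is
monotone, and (i) gives $f\ge q$. If $z_n\in T_n$ and $z_n\to z$, then (ii) gives
$f(z)\le\lim_n q(z_n)=q(z)$. Thus $T\subset L(f)$.

What is left is to show that a point $z$ belongs to $T$, assuming in (1) that
$z\in L(f)$, and in (2) that $z$ is monotonically related to $T$.
We may suppose $z=0$. Indeed, replace each function $g$ among $f_n$ and $f$ by
$$
g_z(w):=g(w+z)-[w,z]-q(z).
$$
Translating and subtracting a fixed continuous affine function preserve convexity,
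lower semicontinuity, properness and both modes of convergence. Also
$(g_z-q)(w)=(g-q)(w+z)$, so $g_z\ge q$, and the sets $T_n$, $T$ and $L(f)$ are
just translated by $-z$.

Let $t_n\in T_n$ be given by Proposition \ref{slope} for $g=f_n$.
For $w\in Z$, apply the bound on $\|t_n\|$ at points $w_n\to w$ with
$f_n(w_n)\to f(w)$. This gives
\begin{equation}\label{bound}
\tfrac14\limsup_n\|t_n\|^2\le f(w)+\|w\|^2\quad\text{for all } w\in Z.
\end{equation}

\smallbreak
(1) If $0\in L(f)$, then $f(0)=0$, and \eqref{bound} with $w=0$ shows that
$t_n\to0$. Hence $0\in T$.

\smallbreak
(2) By (1), $T=L(f)$. Let $0$ be monotonically related to $T$, that is,
$q\ge0$ on $T$. Since $f$ is proper, $(t_n)$ is bounded by \eqref{bound}, so some
subsequence $(t_{n_k})$ converges weakly to a point $t$.
Mosco-convergence and the weak lower semicontinuity of the norm give
$$
q(t)\le f(t)\le\liminf_k f_{n_k}(t_{n_k})
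=-\tfrac12\limsup_k\|t_{n_k}\|^2\le-\tfrac12\|t\|^2\le q(t).
$$
Equality holds throughout. Therefore $t\in L(f)=T$ and
$-\frac12\|t\|^2=q(t)\ge0$. Hence $0=t\in T$.
\end{proof}

Assertion (1) includes the case $f\equiv+\infty$, and its proof does not presuppose
that $T$ is nonempty. In (2), the properness of $f$ is left implicit in \cite{GL19}.
It cannot be dropped:

\smallbreak
\noindent{\it Example.}
Take $X=\R$, and let $f_n(x,x^*)$ be equal to $nx^*$ if $x=n$ and to $+\infty$
otherwise. Then $f_n\in\F(Z)$, and $L(f_n)=\{n\}\times\R$ is maximal monotone.
The sequence $(f_n)$ Mosco-converges to the constant $+\infty$, and
$\liminf L(f_n)$ is empty.

\end{document}
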